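# Domains of Attraction of the Universal Distributions for Polynuclear Growth with Random Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which random initial profiles of the one-dimensional polynuclear growth (PNG) model lead to the universal height distributions. The height is observed along a single ray, with the standard centering and the scale $t^{1/3}$. For arbitrary profiles independent of the nucleations, we give necessary and sufficient conditions for GUE fluctuations, for GOE fluctuations, and for the law at the endpoint of a flat piece. For profiles with stationary increments which are either strongly mixing or Gaussian, we find all limit laws and their domains of attraction. In the mixing case the limit laws form a two-parameter family. The Baik–Rains law then occurs if and only if the profile obeys a growth bound and converges under diffusive scaling, in the sense of hypographs, to Brownian motion with the stationary variance.

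---

A growing interface forgets most features of the surface from which it started, but not all of them. In the one-dimensional Kardar–Parisi–Zhang (KPZ) class the height fluctuates on the scale $t^{1/3}$, with a law which depends on the initial condition. Building on [1,2], Prähofer and Spohn [3] identified three such laws for the PNG model: the GUE Tracy–Widom law $F_2$ for the droplet, the GOE law $F_1$ for the flat substrate, and the Baik–Rains law $F_0$ for stationary growth. They proposed that in general the law can be read off from the macroscopic curvature and the initial roughness exponent $\alpha$. They left open the range $0<\alpha<1/2$ and the endpoints of flat pieces.

Since then one direction of this theory has become well understood. If the rescaled initial profile converges and does not grow too fast, the height converges to a variational problem for the Airy process. Results of this kind are due to Corwin, Liu and Wang [4] and to Chhita, Ferrari and Spohn [5], who found a one-parameter family of laws for data obeying an invariance principle. Quastel and Remenik [6] gave criteria for the KPZ equation and located the boundary between curved and flat at square-root profiles. The full scaling limit is the KPZ fixed point [7], and PNG is known to converge to it and to the directed landscape [8,9]. All these results pass from the initial data to the height. We know of no published converse. For random data there is an evident obstacle: a single distribution function is an average over infinitely many profiles, and a mixture of other profiles might imitate one of the universal laws.

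Here we prove the converse. Theorems 1 and 4 give the exact domains of attraction of $F_2$, $F_1$ and the endpoint law among all random profiles. Theorems 2 and 3 classify all limits for homogeneous profiles, mixing or Gaussian, and give the domain of attraction of $F_0$ in these two classes. Sufficiency follows known lines. The new assertions are the necessity and the completeness of the list of limit laws.

We use the units of [3]. Nucleations form a Poisson process of density one in space-time, and islands spread with speed one. Let $L(P,P')$ be the largest number of nucleations on a directed path of speed at most one from $P$ to $P'$. Then
$$h(x,t)=\sup_{|w-x|\le t}\{h_0(w)+L((w,0),(x,t))\}.$$
Throughout, $h_0:\mathbb R\to[-\infty,\infty)$ is random, upper semicontinuous, not identically $-\infty$, and independent of the nucleations. Real values are allowed. Fix a slope $u$ and put $v=\sqrt{2+u^2}$. The droplet has slope $u$ on the ray $P_n=(-un,vn)$, $n>0$, and the scaling form of [3] concerns
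$$Z_n=n^{-1/3}\big(h(P_n)-2n\big).$$
Convergence of $Z_n$ always means convergence in law to a real random variable, as the real parameter $n$ tends to infinity. We measure the initial profile from the line of slope $u$ and rescale it:
$$f(z)=h_0(2z/v)-2uz/v,\qquad f_n(y)=n^{-1/3}f(n^{2/3}y).$$
Our growth condition is

**(G)** $\quad G_n=n^{-1/3}\sup_{|z|\le n}\{f(z)-z^2/n\}$ is bounded above in probability as $n\to\infty$.

It holds, for example, if $f(z)\le C(1+\sqrt{|z|})$ with a random constant $C$.

Profiles are regarded as elements of the space $\mathcal U$ of upper semicontinuous functions $\mathbb R\to[-\infty,\infty]$, with convergence of hypographs. Thus $g_n\to g$ if $\limsup\sup_Kg_n\le\sup_Kg$ for compact $K$ and $\liminf\sup_Og_n\ge\sup_Og$ for open $O$. This space is compact and metrizable. We call any subsequential limit in law $\mathfrak h$ of $f_n$ a *limit profile*. The laws of limit profiles form a compact set, invariant under the scalings $\mathfrak h\mapsto\lambda^{-1/3}\mathfrak h(\lambda^{2/3}\,\cdot)$.

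From now on $t,x,y$ denote scaled variables. Let $\mathcal A$ be the Airy$_2$ process [10], independent of everything else, and set
$$\mathcal L_{t,x}(y)=t^{1/3}\mathcal A\big(t^{-2/3}(y-x)\big)-\frac{(y-x)^2}t,$$
$$H_{t,x}(g)=\sup_y\{g(y)+\mathcal L_{t,x}(y)\},\qquad \hat g(t,x)=\sup_y\Big\{g(y)-\frac{(y-x)^2}t\Big\}.$$
We need the following facts.

- $\mathcal A$ is stationary and reflection symmetric, and $\mathcal A(0)$ has law $F_2$. The law of $H_{1,0}(0)$ is $F_1(r)=F_{\rm GOE}(2^{2/3}r)$ [11].
- As $r\to\infty$, $\log(1-F_j(r))=-\frac43r^{3/2}+O(\log r)$ for $j=1,2$, and $\log F_2(-r)\sim-r^3/12$ [12]. By a union bound, $\sup_y\{\mathcal A(y)-\varepsilon y^2\}$ has an exponentially decaying upper tail for every $\varepsilon>0$.
- $\mathcal L_{t,x}$ is the top curve of a nonintersecting ensemble with the Brownian Gibbs property [13]. Given everything else, its restriction to an interval is a Brownian bridge conditioned to stay above the second curve. It therefore dominates the free bridge, and it approximates with positive probability any continuous path with the same endpoints which stays above the second curve.

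Brownian motions and bridges have variance 2 per unit length. We first connect PNG with these objects.

**Lemma 1.** *If $Z_n$ is bounded above in probability, then (G) holds. Under (G), every limit profile satisfies $\mathfrak h(0)=0$ and $\hat{\mathfrak h}(t,0)<\infty$ for all $t$. Moreover $t^{1/3}Z_{tn}\Rightarrow H_{t,0}(\mathfrak h)$ along any sequence on which $f_n\Rightarrow\mathfrak h$.*

In particular, if $Z_n\Rightarrow\chi$, then every limit profile satisfies
$$H_{t,0}(\mathfrak h)\overset d=t^{1/3}\chi\qquad\text{for all }t>0.\tag1$$

*Proof.* Write $L(w)=L((w,0),P_n)$ and $\ell(w)=(4n^2-4unw-2w^2)^{1/2}$. This is twice the square root of the area available to the paths. For any two points with $\ell\ge1$, the moment convergence in [1] and Poissonization give
$$\mathbb E(L-\ell)^2\le C\ell^{2/3}.\tag2$$
We have $\ell''\le-c/n$ everywhere. For $|w|\le2\varepsilon n$, with $\varepsilon$ small and fixed, we also have $|\ell''|\le C/n$ and $\ell(w)=2n-uw-v^2w^2/4n+O(|w|^3/n^2)$.

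Let $m$ be a small multiple of $n$, and start the path at the point where $G_m$ is attained. This point is independent of the nucleations. Hence (2) gives $n^{1/3}Z_n\ge m^{1/3}G_m-O_{\mathbb P}(n^{1/3})$, which proves the first claim.

Now put $w=2n^{2/3}y/v$ and $A_n(y)=n^{-1/3}(L(w)+uw-2n)$, so that $Z_n=\sup(f_n+A_n)$. By [9, Theorem 1.7 and Remark 1.10], $A_n$ converges in law, locally uniformly, to $\mathcal A(y)-y^2$. We claim that for some $\kappa>0$
$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\big(A_n(y)>-\kappa y^2\text{ for some }|y|\ge K\big)=0.\tag3$$
Choose $\kappa$ with $\ell(w)+uw-2n\le-2\kappa y^2n^{1/3}$. It remains to bound $L-\ell$.

For $|w|\ge\varepsilon n$ it is enough that $\sup(L-\ell)\le o_{\mathbb P}(n)$. To see this, extend the nucleations to negative times, cover the substrate by the forward cones of finitely many points at time $-\delta n$, apply (2) to these points, and let $\delta\to0$.

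For $|w|\le\varepsilon n$ we use a device from [14]. Take a window of unit length in $y$ with endpoint $w_0$, and let $P'$ be the reflection of $P_n$ in $(w_0,0)$. Suppose that $L(w)-\ell(w)>sn^{1/3}$ at some $w$ in the window, chosen using positive times only. With conditional probability at least $1/2$, we have $L(P',(w,0))\ge\ell(2w_0-w)-Cn^{1/3}$. In that case $L(P',P_n)\ge2\ell(w_0)+(s-C')n^{1/3}$. By (2), the supposed event has probability $O(s^{-2})$. Summing over the windows, with $s$ proportional to $y^2$, proves (3).

For every $M>0$, the definition of $G_{Mn}$ gives
$$f_n(y)\le y^2/M+M^{1/3}G_{Mn}\qquad(|y|\le Mn^{1/3}).\tag4$$
This shows that $\hat{\mathfrak h}(t,0)<\infty$ and, on letting $M\to0$, that $\mathfrak h(0)\le0$. Since $f$ is finite somewhere, $\mathfrak h(0)\ge0$. For large $M$, (3) and (4) confine the supremum defining $Z_n$ to a compact set, up to an arbitrarily small probability. Passing to the limit there gives $Z_n\Rightarrow H_{1,0}(\mathfrak h)$. General $t$ follows from $f_{tn}(y)=t^{-1/3}f_n(t^{2/3}y)$. ∎

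Information travels back from the height to the profile through the upper tail. Write $Q_{t,x}(g)$ for the function $r\mapsto\mathbb P(H_{t,x}(g)>r)$. For fixed $t$, define the *rate* of a function $q(r)$ by
$$\rho(q)=\limsup_{r\to\infty}\tfrac12\sqrt{t/r}\,\Big(\log|q(r)|+\tfrac43r^{3/2}t^{-1/2}\Big).$$
Tail estimates of the following type are familiar; see for instance [15].

**Lemma 2.** *For a finite measure $\mu$ on $\mathcal U$, we have $\rho(\int Q_{t,x}\,d\mu)\ge\hat g(t,x)$ for $\mu$-almost every $g$. If $g\not\equiv-\infty$ and $g(y)\le C(1+|y|)$, then $\rho(Q_{t,x}(g))=\hat g(t,x)$, and the $\limsup$ is a limit.*

*Proof.* If $\hat g(t,x)>c$, a single point $y$ gives $Q_{t,x}(g)\ge\mathbb P(t^{1/3}\mathcal A(0)>r-c)$. The right side has rate $c$. This proves the lower bounds.

For the upper bound, scale and shift to $t=1$, $x=0$, and cover the line by intervals $I_j$ of length $2\delta$. By stationarity, $\mathbb P(\sup_{I_j}\mathcal A>r)\le1-F_1(r-\delta^2)$. The numbers $c_j=\sup_{I_j}(g-y^2)$ are at most $\hat g(1,0)$ and tend to $-\infty$ at least quadratically in $j$. So $\sum_j[1-F_1(r-c_j-\delta^2)]$ has rate at most $\hat g(1,0)+\delta^2$. Let $\delta\to0$. ∎

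We can now settle the curved and the flat case.

**Theorem 1.** *Let $h_0$ be an arbitrary random profile.*

*(a) $Z_n\Rightarrow F_2$ if and only if (G) holds and $R^{-1/2}\sup_{R\le|z|\le2R}f(z)\to-\infty$ in probability as $R\to\infty$.*

*(b) $Z_n\Rightarrow F_1$ if and only if (G) holds and $R^{-1/2}\sup_{R\le z\le\theta R}f(\pm z)\to0$ in probability as $R\to\infty$, for both signs and every $\theta>1$.*

*Proof.* Let $\mathfrak d$ equal $0$ at the origin and $-\infty$ elsewhere. Under (G) we have $\mathfrak h(0)=0$. So the condition in (a) says that every limit profile is $\mathfrak d$, and the condition in (b) says that every limit profile is $0$. Sufficiency follows from Lemma 1.

Conversely, let $\chi$ have law $F_2$ or $F_1$. The tail of $t^{1/3}\chi$ has rate $0$. By (1) and Lemma 2, almost surely $\hat{\mathfrak h}(t,0)\le0$ for all rational $t$. Letting $t\to\infty$ gives $\mathfrak d\le\mathfrak h\le0$. Therefore, with the same Airy process,
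$$H_{1,0}(\mathfrak d)\le H_{1,0}(\mathfrak h)\le H_{1,0}(0).$$
The middle term has the law of one of the outer terms, and so equals it almost surely.

It remains to note that $g\le g'$ and $g\ne g'$ imply $H_{1,0}(g)<H_{1,0}(g')$ with positive probability. Indeed, if $g(y_0)<g'(y_0)$, then $g<g'(y_0)-\varepsilon$ on an interval around $y_0$. The Gibbs property lets us place there a high peak of $\mathcal L_{1,0}$ with its top at $y_0$. Thus $\mathfrak h=\mathfrak d$ in case (a), and $\mathfrak h=0$ in case (b). ∎

So GOE fluctuations require the upper envelope of the profile to be flat to order $o(\sqrt R)$ at distance $R$. This covers every $\alpha<1/2$, and no form of randomness at the order $\sqrt R$ can produce the same law.

We turn to homogeneous profiles, which include stationary growth. Here the tail no longer yields a deterministic bound on $\mathfrak h$, and we compare small with large scales instead. Let $B$ be a two-sided Brownian motion. Let $(y_i,s_i)$ be an independent Poisson process on $\mathbb R\times(0,\infty)$ with intensity $dy\cdot2\gamma s^{-3}ds$. For $\sigma,\gamma\ge0$ define Brownian motion with spikes,
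$$\mathfrak b_{\sigma,\gamma}(y)=\sigma B(y)+\sum_is_i\mathbf 1_{\{y=y_i\}},$$
and let $F^{\sigma,\gamma}$ be the law of $H_{1,0}(\mathfrak b_{\sigma,\gamma})$. The laws $F^{\sigma,0}$ are those of [5]. We have $F^{0,0}=F_1$, and $F^{1,0}=F_0$ by [5].

**Theorem 2.** *Let $h_0$ be real valued with $h_0(0)=0$. Assume that the blocks $(h_0(k+w)-h_0(k))_{0\le w\le1}$, $k\in\mathbb Z$, form a stationary, strongly mixing sequence. Then $Z_n$ converges if and only if (G) holds and $f_n\Rightarrow\mathfrak b_{\sigma,\gamma}$ in $\mathcal U$ for some $\sigma,\gamma\ge0$. The limit is $F^{\sigma,\gamma}$, and different pairs $(\sigma,\gamma)$ give different laws. In particular, $Z_n\Rightarrow F_0$ if and only if (G) holds and $f_n\Rightarrow B$ in $\mathcal U$.*

No moment condition and no mixing rate is assumed.

*Proof.* Sufficiency is Lemma 1. Suppose that $Z_n\Rightarrow\chi$. Let $\mathfrak h$ be a limit profile, realized as an almost sure limit of $f_n$ along a sequence.

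*Step 1: independent increments.* Let $y^{(n)}$ be the point of $\frac v2n^{-2/3}\mathbb Z$ nearest to $y$. Then $f_n(y^{(n)}+\cdot)-f_n(y^{(n)})$ has the law of $f_n$. We claim that
$$f_n(y^{(n)})\to\mathfrak h(y)>-\infty\quad\text{in probability}.\tag5$$
By convergence of hypographs,
$$\limsup f_n(y^{(n)})\le\mathfrak h(y)\le\liminf\sup_{|y'-y^{(n)}|\le\delta}f_n(y').$$
The last supremum exceeds $f_n(y^{(n)})$ by a variable with the law of $\sup_{|y'|\le\delta}f_n(y')$. Since $\mathfrak h(0)=0$, this is small in probability when $n\to\infty$ and then $\delta\to0$. The limit is finite because $-f_n(y^{(n)})$ has the law of $f_n(-y^{(n)})$, which is bounded above in probability. This proves (5). The same argument applies to a convergent sequence of limit profiles.

It follows that $\mathfrak h(y+\cdot)-\mathfrak h(y)\overset d=\mathfrak h$, and that suprema over intervals with rounded endpoints also converge in probability. Next, $\mathfrak h$ is continuous in probability, because $\mathfrak h(0)=0$ and $-\mathfrak h(\delta)\overset d=\mathfrak h(-\delta)$. As in the classical theory of mixing sums [16], the increments of $\mathfrak h$ within separated intervals, including their suprema, are independent. By continuity this extends to adjacent intervals. Thus $\mathfrak h$ agrees almost surely at each fixed point with a Lévy process $X$.

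Apply (5) to the rescalings of $\mathfrak h$, which lie in the compact set of limit profiles. We find that $X(\lambda)/\sqrt\lambda$ is tight as $\lambda\to\infty$. By the converse of the central limit theorem, $X$ has mean zero and finite variance.

*Step 2: the spikes, when $X=\sigma B$.* Assume for now that $X$ has no jumps. By upper semicontinuity, $S=\mathfrak h-X\ge0$. The probability that $\{S\ge\varepsilon\}$ meets $[0,\delta]$ tends to zero with $\delta$. By independence it equals $1-e^{-c_\varepsilon\delta}$ with $c_\varepsilon<\infty$. Counting the dyadic intervals that meet $\{S\ge\varepsilon\}$ shows that this set is locally finite. The Lévy–Itô theorem, applied to $X$ together with the running sum of spikes above $\varepsilon$, shows that the spikes form a Poisson process independent of $X$. Write its intensity as $dy\,\nu(ds)$, and put $\bar\nu(s)=\nu(s,\infty)$.

The rescalings of $\mathfrak h$ have the same $\sigma$ and the spike tails $\lambda^{2/3}\bar\nu(\lambda^{1/3}s)$. Their suprema over $[0,1]$ are tight. Hence $\bar\nu(s)\le Cs^{-2}$ for all $s>0$. We claim that for $r>0$
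$$\lim_{t\to0}t^{-1/2}\,\mathbb P(H_{t,0}(\mathfrak h)>r)=\psi(r):=\int_{\mathbb R}\bar\nu(r+\eta^2)\,d\eta.\tag6$$
Put $W=\sigma B+\mathcal L_{t,0}$. Given $W$, the probability that $H_{t,0}(\mathfrak h)\le r$ is
$$\mathbf 1_{\{\sup W\le r\}}\exp\Big(-\int\bar\nu(r-W(y))\,dy\Big).$$
By scaling, $W(y)\le\varepsilon-(1-\varepsilon)y^2/t$ for all $y$, outside an event of probability $o(\sqrt t)$. Substituting $y=\sqrt t\,\eta$ and letting $\varepsilon\to0$ gives the upper bound in (6), by dominated convergence.

For the lower bound keep only those $|\eta|\le K$ at which $W(\sqrt t\,\eta)\ge-\eta^2-\varepsilon$, and replace the integrand there by $\bar\nu(r+\varepsilon+\eta^2)$. Each $\eta$ is kept with probability tending to one. Letting $t\to0$, then $K\to\infty$ and $\varepsilon\to0$, proves (6).

By (1), the left side of (6) equals $\kappa r^{-3/2}$, where $\kappa=\lim_{R\to\infty}R^{3/2}\mathbb P(\chi>R)$. Polar coordinates give
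$$\pi\int_r^\infty\bar\nu(s)\,ds=\int_{\mathbb R}\psi(r+\eta^2)\,d\eta=\frac{2\kappa}r.$$
So $\bar\nu(s)=\gamma s^{-2}$ with $\gamma=2\kappa/\pi$. Thus $\mathfrak h\overset d=\mathfrak b_{\sigma,\gamma}$, and $\gamma$ is determined by the law of $\chi$.

*Step 3: $\sigma$ is determined as well.* The proof of (6) applies to every $\mathfrak b_{\sigma,\gamma}$. It shows that $F^{\sigma,\gamma}$ determines $\gamma$ and has a finite mean $m(\sigma)$. For fixed $\gamma$, $m$ is convex in $\sigma$.

Condition on $\mathcal A$ and the spikes, and let $Y$ be a maximizer for $\sigma=0$. For $\sigma>0$, the larger of the values at $Y$ and $Y+1$ has a conditional mean strictly above the maximum for $\sigma=0$, since $B$ is centered and $B(Y+1)-B(Y)$ is unbounded. So $m(\sigma)>m(0)$, and by convexity $m$ is strictly increasing on $[0,\infty)$. The laws $F^{\sigma,\gamma}$ are therefore distinct. All limit profiles whose $X$ has no jumps have the same $\sigma$ and $\gamma$.

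*Step 4: there are no jumps.* For a general limit profile, let $X$ have Brownian part $\sigma_0B$ and Lévy measure $\Pi$. The law of $X(\lambda)/\sqrt\lambda$ tends to a centered Gaussian of variance $2\sigma_0^2$ as $\lambda\to0$, and of variance $2\sigma_0^2+\int s^2\,\Pi(ds)$ as $\lambda\to\infty$. Take subsequential limits of the rescalings of $\mathfrak h$ in both directions. They are limit profiles, and by (5) their Lévy processes are Brownian motions with these two variances. Step 3 forces the variances to agree. Hence $\Pi=0$, and every limit profile has the law of the same $\mathfrak b_{\sigma,\gamma}$. ∎

For independent blocks the criterion is explicit.

**Corollary.** *In Theorem 2 let the blocks be independent, and put $D=h_0(1)$ and $M=\sup_{[0,1]}h_0$. Then $Z_n$ converges if and only if $\mathbb ED=u$, $\operatorname{Var}D<\infty$, and $s^2\,\mathbb P(M>s)$ has a finite limit as $s\to\infty$. In that case*
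$$\sigma^2=\frac{\operatorname{Var}D}v,\qquad\gamma=\frac2v\lim_{s\to\infty}s^2\,\mathbb P(M>s).$$
*Every pair $(\sigma,\gamma)$ occurs.*

*Proof.* If $Z_n$ converges, (5) gives a central limit theorem, and hence the conditions on $D$. Assume these conditions. By Donsker's theorem, the linear interpolation $\tilde f_n$ of $f_n$ between block endpoints converges to $\sigma B$. On the $k$-th block, the supremum of $f_n-\tilde f_n$ is $n^{-1/3}M_k+o_{\mathbb P}(1)$, uniformly on compact sets, where the $M_k$ are independent copies of $M$.

If $f_n\Rightarrow\mathfrak b_{\sigma,\gamma}$, then by (5) the supremum of $f_n-\tilde f_n$ over $[0,1]$ converges to the largest spike there. So $\mathbb P(M\le sn^{1/3})^{2n^{2/3}/v}\to e^{-\gamma/s^2}$, which is the tail condition.

Conversely, the tail condition gives Poisson convergence of the rescaled $M_k$. Any joint limit with $\tilde f_n$ has independent increments, so its Poisson and Brownian parts are independent. Thus $f_n\Rightarrow\mathfrak b_{\sigma,\gamma}$. Kolmogorov's inequality and a union bound give $\mathbb P(\sup_{|z|\le R}f>s)\le CR/s^2$ for large $R$ and $s$. Summing over $R=2^jn^{2/3}$ gives (G).

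A piecewise linear random walk with an independent Pareto spike in the middle of each block realizes any pair $(\sigma,\gamma)$. ∎

Rough surfaces are often modeled by Gaussian processes with long-range correlations, which need not be mixing. For these the structure function alone decides.

**Theorem 3.** *Let $|h_0(w)-uw-W(w)|\le C$, where $W$ is a continuous centered Gaussian process with stationary increments and $W(0)=0$. Put $V(w)=\mathbb EW(w)^2$. Then $Z_n$ converges if and only if $V(w)/w$ has a finite limit $v\sigma^2$ as $w\to\infty$, and the limit law is $F^{\sigma,0}$. In particular it is $F_0$ if and only if $V(w)\sim vw$.*

*Proof.* Condition (G) implies $V(w)\le Cw$ for $w\ge1$. Conversely, assume this bound. The linear interpolation $\tilde W$ of $W$ at the integers has increments of variance at most $C|w-w'|$. Also $\sup_{|w|\le R}|W-\tilde W|$ is $O(\sqrt{\log R})$ in $L^2$. Hence $f_n$ is tight for locally uniform convergence, and $\mathbb E\sup_{|z|\le R}f(z)^2\le CR$ for $R\ge1$, which gives (G).

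Every limit profile is then a continuous centered Gaussian process with stationary increments. Its variance is
$$U(y)=\lim n^{-2/3}V(2n^{2/3}y/v)\le C|y|,$$
the limit being taken along the subsequence. Sufficiency follows.

Suppose now that $Z_n\Rightarrow\chi$. For $\theta>0$ we claim that
$$\lim_{t\to0}t^2\log\mathbb E\,e^{\theta H_{t,0}(\mathfrak h)/t}=\frac{\theta^3}{12}+\theta\max_y\Big\{\frac\theta2U(y)-y^2\Big\}.\tag7$$
Tail exponents for Brownian data were obtained by a related optimization in [17]. The tails of $F_2$ and $F_1$ show that $\log\mathbb Ee^{\lambda\mathcal A(0)}$ and $\log\mathbb Ee^{\lambda\sup_{[0,1]}\mathcal A}$ are both asymptotic to $\lambda^3/12$. A single point $y$ therefore gives the lower bound in (7).

For the upper bound cover the line by intervals $I$ of length $\delta$. Gaussian concentration gives $\log\mathbb Ee^{\lambda\sup_I\mathfrak h}\le C\lambda+\frac12\lambda^2\max_IU$. By independence, the interval $I$ contributes at most
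$$(1+\delta t^{-2/3})\,\mathbb Ee^{\theta t^{-2/3}\sup_{[0,1]}\mathcal A}\,\exp\Big(\frac{C\theta}t+\frac{\theta^2}{2t^2}\max_IU-\frac\theta{t^2}\min_Iy^2\Big).$$
Sum over $I$, using $U\le C|y|$, and let $t\to0$ and then $\delta\to0$. This proves (7).

By (1), the left side of (7) is $\theta^3$ times a constant determined by $\chi$. So for some $\sigma\ge0$ depending only on $\chi$,
$$\max_y\{\tfrac\theta2U(y)-y^2\}=\sigma^4\theta^2/4\qquad\text{for all }\theta>0.$$
Optimizing in $\theta$ gives $U(y)\le2\sigma^2|y|$. The maximum can then reach the value $\sigma^4\theta^2/4$ only at $|y|=\sigma^2\theta/2$, and only if $U(y)=2\sigma^2|y|$ there. Since $\theta$ is arbitrary, $U(y)=2\sigma^2|y|$ for every limit profile. Hence $V(w)/w\to v\sigma^2$. ∎

Finally we consider the endpoints of flat pieces, again for arbitrary random data. For $a\in[-\infty,\infty)$ let $s_a(y)=a\sqrt y$ on $y>0$, with $s_a(0)=0$. Let $\mathfrak s_{a,b}$ equal $s_a(y)$ for $y\ge0$ and $s_b(-y)$ for $y\le0$, and let $F_{a,b}$ be the law of $H_{1,0}(\mathfrak s_{a,b})$. This family appears in [6]. The endpoint of a flat piece next to a curved one corresponds to $F_{0,-\infty}$, the marginal at the origin of the Airy$_{2\to1}$ process [18].

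**Theorem 4.** *Let $h_0$ be an arbitrary random profile, $a\in\mathbb R$, and $-\infty\le b\le a$. Then $Z_n\Rightarrow F_{a,b}$ if and only if (G) holds and the distance in $\mathcal U$ from $f_n$ to the pair $\{\mathfrak s_{a,b},\mathfrak s_{b,a}\}$ tends to zero in probability.*

Thus the only randomness which can survive in the limit is the choice between left and right. The argument of Theorem 1 does not suffice here, since the leading upper tail on the ray cannot see the lower side. We first carry the tail information away from the ray.

**Lemma 3.** *Let $\mathfrak h$ and $\mathfrak g$ be random elements of $\mathcal U$ which vanish at $0$ and are bounded above by $C_0(1+|y|)$, with $C_0$ deterministic. If $H_{t,0}(\mathfrak h)\overset d=H_{t,0}(\mathfrak g)$ for all $t>0$, then for all $t>0$ and $x\in\mathbb R$ the function*
$$\mathbb E[Q_{t,x}(\mathfrak h)+Q_{t,-x}(\mathfrak h)]-\mathbb E[Q_{t,x}(\mathfrak g)+Q_{t,-x}(\mathfrak g)]$$
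*has rate $-\infty$.*

*Proof.* By scaling it is enough to prove the conclusion at $t=1$. We use the formula of Matetski, Quastel and Remenik [7, Section 3 and Theorem 4.18]. Put
$$S_{t,x}(d)=t^{-1/3}e^{2x^3/3t^2+dx/t}\operatorname{Ai}(t^{-1/3}d+t^{-4/3}x^2),\qquad\Psi_x(z,p)=S_{t,x}(p-z).$$
For a Brownian motion $B$ started at $z$, let $\tau_\pm=\inf\{y\ge0:B(y)\le g(\pm y)\}$, and put
$$\Phi^\pm_x(z,p)=\mathbb E_z\big[S_{t,x-\tau_\pm}(p-B(\tau_\pm));\,\tau_\pm<\infty\big].$$
For deterministic $g\le C_0(1+|y|)$, the probability $F(t,x,r)=\mathbb P(H_{t,x}(g)\le r)$ is the Fredholm series of $\det(1-K)$ on $(r,\infty)$, where
$$K(p,q)=\int_{\mathbb R}\big[\Phi^-_{-x}(z,p)\Psi_x(z,q)+\Psi_{-x}(z,p)\Phi^+_x(z,q)-\Phi^-_{-x}(z,p)\Phi^+_x(z,q)\big]\,dz.$$

We bound $K$ for complex parameters when $g(0)=0$. On all of $\mathbb C$ one has $|\operatorname{Ai}(\zeta)|\le C\exp(-\frac23\operatorname{Re}\zeta^{3/2})$, with the principal branch. So $|S_{t,x}(d)|\le Ce^{\Lambda(t,x,d)}$ for $|t-1|\le1/2$, where
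$$\Lambda=\operatorname{Re}\Big[\frac{2x^3}{3t^2}+\frac{dx}t-\frac23\big(t^{-1/3}d+t^{-4/3}x^2\big)^{3/2}\Big].$$
This function is continuous, and $\Lambda(t,Mx,M^2d)=M^3\Lambda(t,x,d)$. For each $\varepsilon>0$ there is therefore a $\delta>0$ with the following property. If $|x|\le M$ and $|d|\le M^2$, then moving $(1,x,d)$ by at most $(\delta,\delta M,2\delta M^2)$ changes $\Lambda$ by at most $\varepsilon M^3$.

Let $N$ be large and let $p\ge N^2$ be real. Let $t,x,\zeta$ be complex with $|t-1|<\delta$, $|x|<\delta N$ and $|\zeta|<\delta N^2$. Taking $M^2=p+|z|$ gives
$$|\Psi_x(z,p+\zeta)|\le C\exp\big(-\tfrac23(p-z)_+^{3/2}+\varepsilon(p+|z|)^{3/2}\big).\tag8$$
We claim that also
$$|\Phi^\pm_x(z,p+\zeta)|\le C\exp\big(-(\tfrac23-2\varepsilon)(p+|z|)^{3/2}\big).\tag9$$
For $z\le0$ we have $\tau_\pm=0$, and (9) follows from (8). For $z>0$ write $\tau=\tau_\pm$ and $\beta=\max(-B(\tau),0)$, and take $M^2=p+\beta+\tau^2$. The positive part of $B(\tau)$ is at most $C_0(1+\tau)\le\delta M^2$. For $d\ge0$,
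$$\Lambda(1,-\tau,d)=-\tfrac23\tau^3-d\tau-\tfrac23(d+\tau^2)^{3/2}=\min_{\lambda\ge0}\big(\lambda^3/3-\tau\lambda^2-d\lambda\big).$$
At $d=p+\beta$ this is at most $-\frac23M^3$. With $\theta=1-\frac32\varepsilon$, the integrand of $\Phi_x^\pm$ is thus bounded by $C\exp[\theta(\lambda^3/3-\tau\lambda^2-p\lambda)]$ for any $\lambda\ge0$.

Choose $\lambda^2=p+z$. The time $\tau$ is at least the hitting time of the line $C_0(1+y)$. Hence $\mathbb E_ze^{-\theta\lambda^2\tau}\le e^{-k(z-C_0)_+}$, where $k>0$ solves $k^2+C_0k=\theta\lambda^2$. For large $N$ we have $k\ge\theta\lambda$, and (9) follows.

By (8) and (9), each of the three products in $K$ is at most $C\exp(-(\frac23-C'\varepsilon)\Sigma)$. Here $C'$ is an absolute constant, and $\Sigma$ is $(p-z)_+^{3/2}+(q+|z|)^{3/2}$ or the same expression with $p$ and $q$ exchanged. We have $\Sigma\ge|z|^{3/2}$ and, by convexity, $\Sigma\ge2(\frac{p+q}2)^{3/2}$. Fix $\varepsilon$ small. Then for $p,q\ge N^2$ and large $N$, uniformly in $g$,
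$$|K(p+\zeta,q+\zeta)|\le Ce^{-1.3((p+q)/2)^{3/2}}\le e^{-\frac54N^3-(p-N^2)-(q-N^2)}.$$
Consequently $F$ and the trace $T(t,x,r)=\int_0^\infty K(r+s,r+s)\,ds$ are holomorphic in the polydisc
$$|t-1|<\delta,\qquad|x|<\delta N,\qquad|r-N^2|<\delta N^2.$$
There, by Hadamard's inequality,
$$|T|\le1,\qquad|1-F-T|\le e^{-2N^3}.\tag{10}$$

Since $\partial_tS=-\frac13\partial_d^3S$ and $\partial_xS=\partial_d^2S$, we have $\partial_tK=-\frac13(\partial_p^3+\partial_q^3)K$ and $\partial_xK=(\partial_q^2-\partial_p^2)K$. These are the relations from which Quastel and Remenik [19] derived the KP equation. The identity $4(A+A')(A^3+A'^3)=(A+A')^4+3(A^2-A'^2)^2$, with $A=\partial_p$ and $A'=\partial_q$, shows that the trace solves the linearized equation
$$\partial_x^2T=\mathcal PT,\qquad\mathcal P=-4\partial_t\partial_r-\tfrac13\partial_r^4.$$

Let $\Delta$ be the difference between the means of $T(t,x,r)+T(t,-x,r)$ for $\mathfrak h$ and for $\mathfrak g$. It is even in $x$, bounded by 4, and solves the same equation. At $x=0$ the two means of $F$ agree for real $(t,r)$, and hence for complex $(t,r)$. By (10), $|\Delta(t,0,r)|\le4e^{-2N^3}$. For $1\le k\le N^3$, Cauchy's estimates give
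$$|\mathcal P^k\Delta(1,0,N^2)|\le4e^{-2N^3}\Big(\frac{16k^2}{\delta^2N^2}+\Big(\frac{4k}{\delta N^2}\Big)^4\Big)^k\le4e^{-2N^3}\Big(\frac{Ck^2}{N^2}\Big)^k.$$
Now fix a real $x$ and expand
$$\Delta(1,x,N^2)=\sum_{k\ge0}\frac{x^{2k}}{(2k)!}\,\mathcal P^k\Delta(1,0,N^2).$$
Since $(2k)!\ge(2k/e)^{2k}$, the terms with $k\le N^3$ sum to $O(e^{-2N^3})$. By Cauchy's estimate in $x$, each remaining term is at most $4(|x|/\delta N)^{2k}$, so these terms also sum to $O(e^{-2N^3})$. By (10) once more, the function in the lemma is $O(e^{-2r^{3/2}})$. ∎

*Proof of Theorem 4.* Sufficiency follows from Lemma 1 and reflection symmetry. For necessity let $\mathfrak h$ be a limit profile. By (1) and Lemma 2, almost surely $\hat{\mathfrak h}(t,0)\le\hat{\mathfrak s}_{a,b}(t,0)=ct^{1/3}$ for all $t$. Taking $t=|y|^{3/2}$ gives $\mathfrak h(y)\le(1+c)\sqrt{|y|}$. So Lemma 3 applies with $\mathfrak g=\mathfrak s_{a,b}$.

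Let $\mu$ be the sum of the laws of the two halves $\mathfrak h(y)$ and $\mathfrak h(-y)$, $y\ge0$. Functions on $[0,\infty)$ are extended by $-\infty$. All measures below are finite and carried by functions with $g(0)=0$ and $g\le C_0(1+y)$. Write $\mu\sim\nu$ if, for some $C$,
$$\rho\Big(\int Q_{t,x}\,d(\mu-\nu)\Big)\le C-x^2/t\qquad\text{whenever }x\ge Ct.$$
By Lemma 2, removing the part $y<0$ of a profile changes $Q_{t,x}$ by a function whose rate obeys this bound. Lemma 3 and reflection symmetry therefore give $\mu\sim\delta_{s_a}+\delta_{s_b}$. We prove two statements about general measures.

*(i) If $\mu\sim\nu$ and $\nu$ is carried by $\{g\le s_a\}$, with $a\in[-\infty,\infty)$, then so is $\mu$.*

By Lemma 2, $\mu$-almost every $g$ satisfies $\hat g(t,x)\le\max(\hat s_a(t,x),C-x^2/t)$ for all rational $t$ and $x\ge Ct$. By continuity this holds for all real $x\ge Ct$. Use $g(x)\le\hat g(t,x)$ and let $t\to0$.

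*(ii) If $\mu\sim m\delta_{s_a}+\nu$, where $a$ is finite, $m>0$, and $\nu$ is carried by $\{g\le s_b\}$ with $b<a$, then $\mu(\{s_a\})=m$.*

By (i), $g\le s_a$ almost everywhere. Let $\Gamma(g)=\{y\ge0:g(y)=s_a(y)\}$ be the contact set, which is closed. Given $y_*>0$, take $t$ small and $x=y_*-\frac t2s_a'(y_*)$. Then $y_*$ is the unique maximizer of $s_a(y)-(y-x)^2/t$. Its maximum $\omega$ exceeds both $\hat s_b(t,x)$ and $C-x^2/t$. Writing $Q=Q_{t,x}$, we get
$$\rho\Big(\int Q\,d\mu-mQ(s_a)\Big)<\omega=\rho(Q(s_a)).\tag{11}$$
The ratio $Q(g)/Q(s_a)$ is at most one. By Lemma 2 it tends to zero as $r\to\infty$ if $y_*\notin\Gamma(g)$. Dominated convergence gives $\mu\{y_*\in\Gamma\}\ge m$ for every $y_*>0$. Since $0\in\Gamma$ always, the same holds at $y_*=0$.

Let $\mathcal X=s_a+\mathcal L_{t,x}$ on $[0,\infty)$, and let $Y$ be its leftmost maximizer. Then
$$Q(g)\ge\mathbb P(\max\mathcal X>r,\ Y\in\Gamma)+J(g),\qquad J(g)=\mathbb P(\max_\Gamma\mathcal X>r,\ Y\notin\Gamma).$$
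By Fubini's theorem the first term integrates to at least $mQ(s_a)$. So (11) implies
$$\rho\Big(\int J\,d\mu\Big)<\omega.\tag{12}$$

We show that this rules out partial contact. Suppose that, with positive measure, $\Gamma\cap(0,\infty)$ is neither empty nor all of $(0,\infty)$. Then there are a rational $q>0$ and a side of $q$ such that, with positive measure, $q\notin\Gamma$ and $\Gamma$ has a nearest point $y_0>0$ on that side. Choose $y_*\notin\{0,q\}$ in the support of the distribution of $y_0$, and fix $t,x$ as above. Given $\eta>0$, a set of $g$ of positive measure has $s_a(y_0)-(y_0-x)^2/t\ge\omega-\eta/2$, with $y_0$ close to $y_*$. Fix such a $g$. The constants below do not depend on $\eta$.

Let $y_1$ and $y_2$ lie at distances $\eta/\sqrt r$ and $\sqrt r$ from $y_0$, in the direction of $q$. For large $r$ the interval between $y_0$ and $y_1$ lies in a gap of $\Gamma$. The event $E=\{\mathcal X(y_0)>r\}$ has rate at least $\omega-\eta/2$. The event $\{\max\mathcal X>r+\eta\}$ has rate $\omega-\eta$, and $\{\mathcal L_{t,x}(y_2)<-2r/t\}$ has probability at most $e^{-cr^3}$. Both are negligible compared with $E$.

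Resample $\mathcal L_{t,x}$ between $y_0$ and $y_2$, and compare with a free bridge. On $E\cap\{\mathcal L_{t,x}(y_2)\ge-2r/t\}$ this gives $\mathcal X(y_1)>r-C\eta$ with conditional probability at least $1/2$. Hence, with probability at least $\mathbb P(E)/3$,
$$\mathcal X(y_0)>r,\qquad\mathcal X(y_1)>r-C\eta,\qquad\mathcal X\le r+\eta\ \text{ outside the interval between }y_0\text{ and }y_1.$$
This event does not depend on the inside of that interval, which we now resample. Its midpoint exceeds $r+\eta$ with conditional probability at least $e^{-C'\eta\sqrt r}$. Then $Y\notin\Gamma$, while $\mathcal X(y_0)>r$. So $J(g)\ge\frac13e^{-C'\eta\sqrt r}\,\mathbb P(E)$ for all large $r$. By Fatou's lemma, $\rho(\int J\,d\mu)\ge\omega-C''\eta$. For small $\eta$ this contradicts (12).

Thus almost every $g$ either equals $s_a$ or has no contact on $(0,\infty)$. Dominated convergence in (11) now gives $\mu(\{s_a\})=m$, which proves (ii).

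Return to the measure $\mu$ of mass 2. If $a=b$, statement (ii) with $m=2$ and $\nu=0$ finishes the proof. If $a>b$, then (ii) gives $\mu(\{s_a\})=1$, so $\mu-\delta_{s_a}\sim\delta_{s_b}$. A second use of (ii), or of (i) when $b=-\infty$, gives $\mu=\delta_{s_a}+\delta_{s_b}$.

Hence $\mathfrak h$ equals $\mathfrak s_{a,a}$ and $\mathfrak s_{b,b}$ with the same probability $p$, and otherwise it equals $\mathfrak s_{a,b}$ or $\mathfrak s_{b,a}$. By (1), $p\,(F_{a,a}+F_{b,b}-2F_{a,b})=0$. Put $X_c^\pm=\sup_{y\ge0}\{s_c(y)+\mathcal L_{1,0}(\pm y)\}$. Then
$$(F_{a,a}+F_{b,b}-2F_{a,b})(r)=\mathbb P\big(X_b^+\le r<X_a^+,\ X_b^-\le r<X_a^-\big).$$
This is positive for some $r$. Indeed, by the Gibbs property we can give $\mathcal L_{1,0}$ two high, narrow peaks of nearly equal height at $y=\pm1$. So $p=0$. ∎

In summary, for PNG the sufficient conditions for the curved, flat and endpoint laws can be sharpened to equivalences valid for all random initial profiles. For mixing or Gaussian homogeneous profiles the same is true of the Baik–Rains law, and in the mixing class Poisson spikes are the only addition to the family of [5]. All statements refer to the normalization $Z_n$ and to data on the substrate. We have not treated boundary sources, and we do not know the domain of attraction of $F_0$ among all profiles with stationary increments.
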